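# Conductance in Digraphs: Sign Vectors, Convexity and a Short Proof of the Continuous Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact continuous formulas for graph conductance are usually obtained by extending set functions to real vectors and then passing to level sets. Shao, Yang and Ye took this route to express the conductance of a digraph as the minimum of an explicit ratio. We prove their formula with neither step. Once the denominator is cleared, it says that one convex function is bounded by a constant on a cube, and at the vertices of the cube this bound is the definition of conductance. The same reasoning on a simplex gives their general theorem on Lovász extensions. We also show by a four-vertex example that their separate local convergence theorem needs a correction, and we prove a corrected version.

**Key words.** digraph conductance, fractional programming, convex maximization, Lovász extension, local optimality

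## 1. Introduction

Conductance measures how cheaply a network can be split into two large parts. In a directed network a cut is crossed in two directions, and the conductance studied by Yoshida [11] charges only the lighter one. An exact continuous formula for this quantity allows it to be estimated by continuous optimization.

Let $G=(V,A)$ be a digraph on $V=\{1,\dots,n\}$, $n\ge2$, with positive arc weights $w_{ij}$ and no isolated vertices. Write $d_i^+$ and $d_i^-$ for the weighted out-degree and in-degree of $i$, and put $d_i=d_i^++d_i^-$ and $d_i^\delta=d_i^+-d_i^-$. For $S\subseteq V$, let $\bar S=V\setminus S$ and $\mathrm{Vol}(S)=\sum_{i\in S}d_i$. Let $\mathrm{cut}^+(S)$ be the total weight of the arcs from $S$ to $\bar S$, and let $\mathrm{cut}^-(S)=\mathrm{cut}^+(\bar S)$. Set
$$
\mathrm{cut}(S)=\min\{\mathrm{cut}^+(S),\mathrm{cut}^-(S)\},\qquad m(S)=\min\{\mathrm{Vol}(S),\mathrm{Vol}(\bar S)\}.
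$$
We call $S$ *nontrivial* if $S\ne\emptyset,V$. The conductance of $G$ is
$$
\varphi_D(G)=\min_{S\text{ nontrivial}}\frac{\mathrm{cut}(S)}{m(S)}.\tag{1.1}
$$
The main result of Shao, Yang and Ye [9, (1.3)] is the identity
$$
\varphi_D(G)=\min_{\mathbf x\in\mathbb R^n\text{ nonconstant}} r(\mathbf x),\qquad
r(\mathbf x)=\frac{\mathrm{Vol}(V)\|\mathbf x\|_\infty-I^+(\mathbf x)-J(\mathbf x)}{2N(\mathbf x)},\tag{1.2}
$$
where
$$
I^+(\mathbf x)=\sum_{i\to j\in A}w_{ij}|x_i+x_j|,\qquad N(\mathbf x)=\min_{c\in\mathbb R}\sum_{i\in V}d_i|x_i-c|,
$$
$$
J(\mathbf x)=|J_0(\mathbf x)|,\qquad J_0(\mathbf x)=\sum_{i\to j\in A}w_{ij}(x_i-x_j)=\langle\mathbf d^\delta,\mathbf x\rangle .
$$

Several methods lead to identities of this kind. The standard one combines the Lovász extension [6] with thresholding, as in Hein and Setzer [5] and Bühler et al. [2]. The proof of (1.2) in [9] is of this type. It bounds the extension of a minimum, proves a theorem on ratios of extensions, and computes the extensions of $\mathrm{cut}^\pm$ by integration. It then uses the fact that $N$ is the extension of $m$, and finally enlarges the numerator to that of $r$. For the undirected analogue, Shao and Yang [8] start from a minimizer and transfer its optimality condition to a ternary vector, using subdifferentials of the set-pair extension of [3]. A third method, described for the ratio cut in [1, Section 1.1], relies on a description of the extreme points of the total variation ball.

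Our proof needs no extension, level set, subgradient or previously known minimizer. We clear the denominator at the value $\varphi_D(G)$ and evaluate the resulting convex function at the vertices of $[-1,1]^n$. The asymmetry of the digraph causes no extra work, since it contributes only the convex term $J$.

The ingredients have precedents. Clearing the denominator at the optimal value is the device of Dinkelbach [4]. The closest earlier argument is that of Shao, Zhang and Zhang [10, Theorem 2.1], who use convexity on the cube for maxcut, where there is no balancing term $N$. A related observation on anti-Cheeger maximizers appears in [7, Section 2]. Our convex function also occurs in [9], where it is introduced after (1.2) has been proved, in order to design an algorithm. Our observation is that its convexity already proves (1.2).

Section 2.1 contains the whole proof of (1.2). Sections 2.2 and 2.3 recover the general framework of [9] and its other formulas. Section 3, which is not needed for these results, treats the local convergence claim of [9].

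## 2. Equivalent Continuous Formulas from Convexity

For $S\subseteq V$, let $\mathbf 1_S$ be its indicator vector and $\mathbf z_S=\mathbf 1_S-\mathbf 1_{\bar S}$ its *sign vector*. The sign vectors are the vertices of $[-1,1]^n$. Our only tool is that a convex function on a polytope is at most its largest value at a vertex.

### 2.1. Conductance on the Cube

**Theorem 2.1** ([9, (1.3)]). *Every nonconstant $\mathbf x\in\mathbb R^n$ satisfies $r(\mathbf x)\ge\varphi_D(G)$. Equality holds at $\mathbf z_S$ whenever $S$ attains the minimum in (1.1).*

*Proof.* Put $\lambda=\varphi_D(G)\ge0$ and
$$
H=I^++J+2\lambda N .
$$
The functions $I^+$ and $J$ are sums of absolute values of linear forms. The function $N$ is the distance to the line of constant vectors in the norm $\sum_i d_i|x_i|$. Hence $H$ is a seminorm, and $N>0$ off that line. The inequality $r(\mathbf x)\ge\lambda$ reads
$$
H(\mathbf x)\le \mathrm{Vol}(V)\|\mathbf x\|_\infty .
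$$
By homogeneity it suffices to prove $H\le\mathrm{Vol}(V)$ on $[-1,1]^n$, and by convexity it suffices to do so at the vertices. There we have
$$
\begin{aligned}
I^+(\mathbf z_S)&=\mathrm{Vol}(V)-2\big(\mathrm{cut}^+(S)+\mathrm{cut}^-(S)\big),\\
J_0(\mathbf z_S)&=2\big(\mathrm{cut}^+(S)-\mathrm{cut}^-(S)\big),\\
N(\mathbf z_S)&=2m(S).
\end{aligned}\tag{2.1}
$$
The first two lines are read off arc by arc, using $\mathrm{Vol}(V)=2\sum_{i\to j}w_{ij}$. The third holds because $\mathrm{Vol}(S)|1-c|+\mathrm{Vol}(\bar S)|1+c|\ge 2m(S)$, with equality at $c=1$ or $c=-1$. Since $a+b-|a-b|=2\min\{a,b\}$, we obtain
$$
H(\mathbf z_S)=\mathrm{Vol}(V)-4\big(\mathrm{cut}(S)-\lambda\,m(S)\big).\tag{2.2}
$$
The bracket vanishes for $S=\emptyset,V$, and by (1.1) it is nonnegative for all other $S$. This proves the inequality. For an optimal $S$ the bracket is zero, so $r(\mathbf z_S)=\lambda$. ∎

**Remark 2.2.** Sign vectors cannot be replaced by indicator vectors here. For nontrivial $S$, half the numerator of $r(\mathbf 1_S)$ equals $\mathrm{cut}(S)$ plus the weight of the arcs inside $\bar S$. The second term is omitted in [9, Section 2.3]. Evaluating at $\mathbf z_S$ repairs that step.

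### 2.2. Order Cones and the General Framework

For numerators that do not involve $\|\mathbf x\|_\infty$, we run the same argument on a piece of the cube. The *order cone* of a permutation $\sigma$ is $K_\sigma=\{\mathbf x:x_{\sigma(1)}\le\dots\le x_{\sigma(n)}\}$. These cones divide the cube into the simplices that underlie Lovász's construction [6]. The next statement is a variant of [2, Theorem 1(b)] that does not refer to submodular decompositions.

**Theorem 2.3.** *Let $\Phi,\Psi:\mathbb R^n\to\mathbb R$ be positively homogeneous of degree one and zero on constant vectors. Assume that $\Phi\ge0$ on sign vectors and $\Psi>0$ on nonconstant vectors. If $\Phi$ is concave and $\Psi$ is convex on each order cone, then*
$$
\min_{\mathbf x\text{ nonconstant}}\frac{\Phi(\mathbf x)}{\Psi(\mathbf x)}=\min_{S\text{ nontrivial}}\frac{\Phi(\mathbf z_S)}{\Psi(\mathbf z_S)} .
$$

*Proof.* Let $\lambda\ge0$ be the right side. The function $\lambda\Psi-\Phi$ is convex on each order cone and nonpositive at every sign vector. We must show that it is nonpositive at every $\mathbf x$. After scaling and relabelling, assume $-1\le x_1\le\dots\le x_n\le1$. With $x_0=-1$ and $x_{n+1}=1$, the identity
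$$
\mathbf x=\sum_{k=0}^n\frac{x_{k+1}-x_k}{2}\,\mathbf z_{\{k+1,\dots,n\}}
$$
writes $\mathbf x$ as a convex combination of sign vectors in the same order cone. The claim follows. ∎

The Lovász extension of a set function $f$ is given on $K_\sigma$ by
$$
f^L(\mathbf x)=x_{\sigma(1)}f(V)+\sum_{k=1}^{n-1}\big(x_{\sigma(k+1)}-x_{\sigma(k)}\big)f\big(\{\sigma(k+1),\dots,\sigma(n)\}\big).\tag{2.3}
$$
Ties produce zero coefficients, so the value does not depend on the choice of $\sigma$.

**Corollary 2.4** ([9, Theorem 2.6]). *Let $f_1,f_2,g$ be nonnegative set functions on $V$, with $g(\emptyset)=g(V)=0$ and $g>0$ on nontrivial sets. Put $f=\min\{f_1,f_2\}$. Then $f^L$ and $\min\{f_1^L,f_2^L\}$ agree on indicator vectors. If $f_1(V)=f_2(V)=0$, then*
$$
\min_{S\text{ nontrivial}}\frac{f(S)}{g(S)}
=\min_{\mathbf x\text{ nonconstant}}\frac{f^L(\mathbf x)}{g^L(\mathbf x)}
=\min_{\mathbf x\text{ nonconstant}}\frac{\min\{f_1^L(\mathbf x),f_2^L(\mathbf x)\}}{g^L(\mathbf x)} .
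$$

*Proof.* By (2.3), both numerators equal $f(S)$ at $\mathbf 1_S$ for $S\neq\emptyset$, and both vanish at $\mathbf 0$. For the second claim, apply Theorem 2.3 with $\Psi=g^L$ and with $\Phi$ either numerator. On an order cone every extension is linear, and a minimum of linear functions is concave. All the extensions vanish on constant vectors. A nonconstant vector has a positive gap in (2.3), so $g^L>0$ there. Finally, $\Phi(\mathbf z_S)=2f(S)$ and $\Psi(\mathbf z_S)=2g(S)$ for nontrivial $S$. ∎

These minima are also attained at an indicator vector. They are therefore unchanged if the numerator is replaced by any function that is at least $f^L$ and agrees with it on indicator vectors, which gives [9, Remark 2.7].

### 2.3. Applications

Let $I(\mathbf x)=\sum_{i\to j\in A}w_{ij}|x_i-x_j|$. This function is linear on each order cone, and $I(\mathbf z_S)=2(\mathrm{cut}^+(S)+\mathrm{cut}^-(S))$.

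**Directed Conductance.** Take $\Phi=I-J$ and $\Psi=2N$. By (2.1), their values at $\mathbf z_S$ are $4\,\mathrm{cut}(S)$ and $4m(S)$. Theorem 2.3 gives the second formula of [9],
$$
\varphi_D(G)=\min_{\mathbf x\text{ nonconstant}}\frac{I(\mathbf x)-J(\mathbf x)}{2N(\mathbf x)}.\tag{2.4}
$$

**One-Sided Conductance.** Replace $J$ by $\pm J_0$. The function $H$ remains convex and positively homogeneous, and $\mathrm{cut}(S)$ becomes $\mathrm{cut}^\mp(S)$ in (2.2). The proofs of (1.2) and (2.4) then give the two formulas for the in-conductance and out-conductance, $\min_S\mathrm{cut}^\mp(S)/m(S)$.

**Undirected Conductance.** Orient the edges arbitrarily and replace $J$ by $0$. Then $\mathrm{cut}(S)$ in (2.2) becomes half the weight of the undirected cut. Thus the minima of $(\mathrm{Vol}(V)\|\mathbf x\|_\infty-I^+)/N$ and of $I/N$ both equal the undirected conductance.

**Submodular Transformations.** Let $\mathrm{cut}_F\ge0$ be the cut function of a submodular transformation [12], vanishing at $\emptyset$ and $V$. Put $f_1(S)=\mathrm{cut}_F(S)$ and $f_2(S)=\mathrm{cut}_F(\bar S)$. By Theorem 2.3, the minimum of $\min\{f_1^L,f_2^L\}/N$ is the associated conductance $\min_S\min\{f_1(S),f_2(S)\}/m(S)$.

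## 3. The Simple Iterative Algorithm Revisited

In this section $G$ has no loops. For $\rho\ge0$, consider the seminorm
$$
Q_\rho=\frac{I^++J+2\rho N}{\mathrm{Vol}(V)} .
$$
It satisfies $Q_\rho(\pm\mathbf 1_V)=1$. For nonconstant $\mathbf y$ we have $Q_{r(\mathbf y)}(\mathbf y)=\|\mathbf y\|_\infty$ and
$$
r(\mathbf y)<\rho\iff Q_\rho(\mathbf y)>\|\mathbf y\|_\infty.\tag{3.1}
$$
Recall that for a seminorm $P$, the nonempty subdifferential $\partial P(\mathbf x)$ consists of the vectors $\mathbf s$ such that $\langle\mathbf s,\cdot\rangle\le P$ everywhere, with equality at $\mathbf x$.

The **DSI** algorithm of [9] fixes $p\in[1,\infty]$ and repeats the steps
$$
\mathbf s^k\in\partial Q_{r(\mathbf x^k)}(\mathbf x^k),\qquad
\mathbf x^{k+1}\in\operatorname*{argmin}_{\|\mathbf y\|_p=1}\big\{\|\mathbf y\|_\infty-\langle\mathbf y,\mathbf s^k\rangle\big\}\tag{3.2}
$$
until $r$ stops decreasing. The minimum in (3.2) is negative exactly when $\|\mathbf s^k\|_1>1$, and the selection rule of [9] is designed to find such a subgradient. We call a point *stationary* if it has none.

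Let $R_i$ change the sign of the $i$-th coordinate. Let $C_r$ be the set of nonconstant $\mathbf x$ such that $r(R_i\mathbf x)\ge r(\mathbf x)$ whenever $R_i\mathbf x$ is nonconstant.

### 3.1. A Stationary Point That One Flip Improves

Theorem 3.5 of [9] asserts, with no restriction on the initial vector, that the output of **DSI** lies in $C_r$. This fails in general.

**Example 3.1.** Take the strongly connected digraph on four vertices with arc weights
$$
w_{12}=3,\qquad w_{23}=w_{34}=w_{42}=4,\qquad w_{41}=1 .
$$
Then $\mathbf d=(4,11,8,9)$ and $\mathbf d^\delta=(2,-3,0,1)$. For $\mathbf x=(1,1,-1,-1)$, (2.1) gives
$$
r(\mathbf x)=\tfrac4{15}>\tfrac14=r(R_2\mathbf x),
$$
so $\mathbf x\notin C_r$. Since $J_0(\mathbf x)=-2$, the sum rule for subdifferentials shows that every $\mathbf s\in\partial Q_{4/15}(\mathbf x)$ has the form
$$
32\,\mathbf s=\mathbf u-\mathbf d^\delta+\tfrac8{15}\mathbf v,\qquad \mathbf u\in\partial I^+(\mathbf x),\quad \mathbf v\in\partial N(\mathbf x).
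$$
An uncut arc at $i$ contributes its weight to $x_iu_i$, and a cut arc contributes at least minus its weight. Hence $(x_iu_i)_i\ge(2,-5,0,-1)$ componentwise. Next, $|v_i|\le d_i$, $\sum_iv_i=0$ and $\langle\mathbf v,\mathbf x\rangle=30$. These force $v_1+v_2=15=-(v_3+v_4)$, so $(x_iv_i)_i\ge(4,11,6,7)$. Altogether,
$$
(32\,x_is_i)_i\ge\tfrac1{15}(32,58,48,56)>0 .
$$
Thus $\|\mathbf s\|_1=\langle\mathbf s,\mathbf x\rangle=1$, and the only minimizer in (3.2) is $\mathbf x/\|\mathbf x\|_p$. For every $p$ and every choice of subgradient, **DSI** started at $\mathbf x$ returns $\mathbf x$.

The proof in [9] uses a difference quotient of $J$ between $\mathbf x$ and $R_i\mathbf x$ as a component of a subgradient at $\mathbf x$. This is not valid when $J_0$ changes sign. In the example, $J_0$ passes from $-2$ to $4$.

### 3.2. Local Convergence

At a sign vector, this change of sign is the only obstruction, because the other two terms of $Q_\rho$ are affine along the edges of the cube.

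**Lemma 3.2.** *Let $\mathbf x$ be a sign vector, $i\in V$, $\rho\ge0$ and $P=I^++2\rho N$. Put $\mathbf h=(\mathbf x+R_i\mathbf x)/2$. Then every $\mathbf g_i\in\partial P(\mathbf h)$ lies in both $\partial P(\mathbf x)$ and $\partial P(R_i\mathbf x)$.*

*Proof.* An arc at $i$ of weight $w$ contributes $w$ to $I^+(\mathbf h)$. It contributes $0$ to one of $I^+(\mathbf x)$, $I^+(R_i\mathbf x)$ and $2w$ to the other. The remaining arcs contribute equally to all three values.

Let $a$ and $b$ be the volumes of $\{j:h_j=1\}$ and $\{j:h_j=-1\}$. The minimum defining $N(\mathbf h)$ is attained at some $c\in\{-1,0,1\}$, so
$$
N(\mathbf h)=\min\{2a+d_i,\ a+b,\ 2b+d_i\}=\min\{a+d_i,b\}+\min\{a,b+d_i\}.
$$
By (2.1), this is the average of $N(\mathbf x)$ and $N(R_i\mathbf x)$. Hence $2P(\mathbf h)=P(\mathbf x)+P(R_i\mathbf x)$. The inequalities $\langle\mathbf g_i,\mathbf x\rangle\le P(\mathbf x)$ and $\langle\mathbf g_i,R_i\mathbf x\rangle\le P(R_i\mathbf x)$ therefore add up to an equality, so both are equalities. ∎

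For a nonconstant sign vector $\mathbf x$, take $\rho=r(\mathbf x)$, choose each $\mathbf g_i$ as in the lemma, and set
$$
\mathbf s_i^\pm=\frac{\mathbf g_i\pm\mathbf d^\delta}{\mathrm{Vol}(V)},\qquad i\in V.\tag{3.3}
$$
All these vectors satisfy $\langle\mathbf s_i^\pm,\cdot\rangle\le Q_\rho$. Let $\mathrm{Sign}(\mathbf s)$ be the vector of signs of $\mathbf s$, with $\mathrm{Sign}(0)=1$. It solves the subproblem in (3.2) for $p=\infty$.

**Theorem 3.3** (corrected local convergence). *Let $\mathbf x$ be a nonconstant sign vector.*

1. *If $\mathbf x$ is stationary, then $r(R_i\mathbf x)\ge r(\mathbf x)$ for every nonconstant $R_i\mathbf x$ with $J_0(\mathbf x)J_0(R_i\mathbf x)\ge0$. In particular, a stationary $\mathbf x$ lies in $C_r$ when $\mathbf d^\delta=\mathbf 0$.*
2. *Consider the iteration that replaces $\mathbf x$ by $\mathrm{Sign}(\mathbf s)$ as long as some vector $\mathbf s$ in (3.3) has $\|\mathbf s\|_1>1$. It decreases $r$ strictly and stops after finitely many steps at a sign vector in $C_r$.*

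*Proof.* Suppose that $r(R_i\mathbf x)<\rho$, and let $\varepsilon$ be any sign with $\varepsilon J_0(R_i\mathbf x)\ge0$. By Lemma 3.2 and (3.1),
$$
\|\mathbf s_i^\varepsilon\|_1\ge\langle\mathbf s_i^\varepsilon,R_i\mathbf x\rangle=Q_\rho(R_i\mathbf x)>1.\tag{3.4}
$$
If $J_0(\mathbf x)J_0(R_i\mathbf x)\ge0$, we can choose $\varepsilon$ so that $\varepsilon J_0(\mathbf x)\ge0$ as well. Then $\mathbf s_i^\varepsilon\in\partial Q_\rho(\mathbf x)$, so $\mathbf x$ is not stationary. This proves the first claim.

For the second, the new point $\mathbf y=\mathrm{Sign}(\mathbf s)$ satisfies $Q_\rho(\mathbf y)\ge\langle\mathbf s,\mathbf y\rangle=\|\mathbf s\|_1>1$. Hence $\mathbf y$ is nonconstant and $r(\mathbf y)<\rho$. There are finitely many sign vectors, so the iteration stops. By (3.4), no flip improves its last point. ∎

## 4. Conclusion and Outlook

The continuous formula (1.2) follows from evaluating one seminorm at the vertices of a cube. The general framework of [9] follows from the same argument on the simplices into which the order cones divide that cube. The edges of the cube explain the local behavior of **DSI**: a stationary sign vector can be improved by a flip only if the flip reverses the lighter direction of the cut. Testing both signs of $\mathbf d^\delta$ restores optimality under single flips. We have not studied how often this test improves the cuts found on real networks.
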